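\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\FF}{\mathcal F}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Necessary and sufficient condition for the uniform measure to be a benchmark for Fréchet means on a closed manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
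\maketitle

\begin{abstract}
Let $M$ be a closed Riemannian manifold. We call its uniform measure $\lambda$ a benchmark if, for each $\alpha\in(0,1]$, there is a radius $\varphi>0$ such that every probability measure bounded by $(1-\alpha)\lambda$ outside a ball of radius $\varphi$ has a unique Fréchet mean. We prove that $\lambda$ is a benchmark if and only if its Fréchet functional is constant and $M$ has nonnegative cross-curvature, in the global sense used in optimal transport. This covers all compact normal homogeneous spaces. On spheres we give an explicit radius that does not depend on the dimension. Finally, we show that symmetry is not needed: every metric close enough to the round one on a real projective space is conformal to a metric whose uniform measure is a benchmark.
\end{abstract}

\section{Introduction}

\subsection{Uniqueness of means on manifolds}

Let $M$ be a closed Riemannian manifold, that is, smooth, compact, connected, without boundary and of positive dimension. The Fréchet functional of a probability measure $\mu$ on $M$ is
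\[
F_\mu(x)=\frac12\int_M d^2(x,y)\,d\mu(y),
\]
and the Fréchet mean of $\mu$ is \emph{well defined} if $F_\mu$ has a single minimizer. Most of statistical inference on manifolds starts from this assumption, which is hard to check.

It holds when $\mu$ is supported in a small ball \cite{Kar,Ken,Afs}, for radially decreasing densities on symmetric spaces \cite{Le,ABM}, for certain low temperature Gibbs measures on simply connected compact symmetric spaces \cite{SM}, and for almost every empirical measure \cite{AM}. Concentration alone does not suffice. Huckemann and Lytchak \cite{HL} showed that, on any closed manifold, uniqueness can be destroyed by adding one atom of arbitrarily small weight. The mass that lies far from the center must therefore be compared with some reference measure.

\subsection{The uniform measure as a benchmark}

On the circle, Charlier \cite{Cha} found that the right reference is the uniform measure $\lambda$, see also \cite{HH}. In his criterion $P(\alpha,\varphi)$, the density is at most $1-\alpha$ times the uniform density outside an arc of radius $\varphi$. For a suitable $\varphi$, he deduces uniqueness when the center of the arc is a critical point of $F_\mu$, and for an arbitrary center when $\alpha$ exceeds about $0.39$. He ends by asking whether this role of $\lambda$ extends to spheres or to other curved manifolds. Its pointwise aspect does not: on the circle, a continuous density cannot exceed the uniform one at the antipode of a mean, whereas on $\Sph^n$, $n\geq2$, it can be arbitrarily large there \cite[Theorem 2.12]{Elt}.

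We answer the question for the criterion $P(\alpha,\varphi)$ on all closed manifolds. Call $\lambda$ a \emph{benchmark} if for every $\alpha\in(0,1]$ there is $\varphi>0$ such that $P(\alpha,\varphi)$ implies uniqueness. No critical point has to be known, and the measure is arbitrary inside the ball. Theorem \ref{th:main} states that $\lambda$ is a benchmark exactly when $F_\lambda$ is constant and $M$ has nonnegative cross-curvature. The latter is a strong form of the condition of Ma, Trudinger and Wang \cite{MTW} from the regularity theory of optimal transport.

The criterion thus holds on spheres, projective spaces, Grassmannians and compact Lie groups with their standard metrics, and it fails as soon as one sectional curvature is negative. On $\Sph^n$ the radius $\varphi=\alpha^2/10$ always works. For $n\geq3$, the best radius lies between absolute multiples of $\alpha^{4/(n-2)}$ and of $\alpha^{1/(n+1)}$ (Theorem \ref{th:sphere}).

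When $F_\lambda$ is constant, every point of $M$ is a mean of the uniform measure. One might expect this to force $M$ to be homogeneous. Theorem \ref{th:conformal} shows that it does not: every conformal class near the round one on $\RP^n$ contains a metric for which $\lambda$ is a benchmark. For $n\geq3$ this gives examples with a finite isometry group.

Several ideas come from earlier work. Nonnegative cross-curvature was proved for spheres, their products and their quotients by Kim and McCann \cite{KM}, and for quotients of compact Lie groups by Lebedeva, Petrunin and Zolotov \cite{LPZ}. Its equivalence with the convexity of the set of Kantorovich potentials is due to Figalli, Kim and McCann \cite{FKM}, and the last step of our proof of necessity follows their argument. The convexity of a difference of squared distances is used for extrapolation in Wasserstein space in \cite{GNT}. A homotopy argument for the mean appears in \cite{HL}. The use of the Nash--Moser theorem near a round metric is modelled on \cite{Gui,AMN}, where the equations are different.

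\subsection{Organization of the paper}

Section \ref{sec:not} fixes the notations and recalls what we need on cross-curvature. Section \ref{sec:signed} studies Fréchet functionals with a negative part. The main theorem and its quantitative version on spheres are in Section \ref{sec:main}. The examples without symmetry are constructed in Section \ref{sec:asym}.

\section{Notations}\label{sec:not}

We write $c=\frac12d^2$, and $D$ for the diameter of $M$. The uniform measure $\lambda$ is the normalized Riemannian volume. Balls $B(o,\varphi)$ are closed.

\subsection{Normal coordinates}

For $x\in M$, let
\[
I_x=\{v\in T_xM:\ d(x,\exp_xv)=|v|\}.
\]
The map $\exp_x$ sends the compact set $I_x$ onto $M$. It is a diffeomorphism from the interior $I_x^\circ$ onto the complement of the cut locus of $x$, with inverse $\log_x$. We have $sI_x\subset I_x^\circ$ for $0\leq s<1$, and the union of the $I_x^\circ$ is open in $TM$. Being in the cut locus is a symmetric relation, and $c$ is smooth near every pair of points that are not so related. The first variation formula gives, for all $x,y\in M$ and $\xi\in T_xM$,
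\begin{equation}\label{eq:first}
\frac{d}{ds}\Big|_{s=0^+}c(\exp_xs\xi,y)=-\max\{\scal w\xi:\ w\in I_x,\ \exp_xw=y\}.
\end{equation}

\subsection{Cross-curvature}

Given a base point $o$, a point $y$ and a probability measure $\rho$, we set
\[
h_y(v)=\tfrac12|v|^2-c(\exp_ov,y),\qquad h_\rho(v)=\int_M h_y(v)\,d\rho(y),\qquad v\in I_o .
\]

\begin{definition}\label{def:nncc}
The manifold $M$ has \emph{nonnegative cross-curvature} if, for all $o,y\in M$, the set $I_o$ is convex and the function $h_y$ is convex on $I_o$.
\end{definition}

Suppose that this holds, and take $y=\exp_ov$ with $v\in I_o^\circ$. Then $h_y$ lies above its tangent plane at $v$, where its gradient is $v$. By continuity this gives
\begin{equation}\label{eq:short}
d(\exp_ov,\exp_ov')\leq|v-v'|\qquad\text{for all }v,v'\in I_o .
\end{equation}
In particular the sectional curvature is nonnegative.

The infinitesimal form of the condition involves the functions
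\[
q_\xi(w)=|\xi|^2-\Hess_x c(\cdot,\exp_xw)(\xi,\xi),\qquad \xi\in T_xM,\quad w\in I_x^\circ .
\]
We use two results of \cite[Theorems 1.2 and 1.6, Proposition 1.7]{LPZ}.
\begin{itemize}
\item[(C1)] If all the sets $I_x^\circ$ and all the functions $q_\xi$ are convex, then $M$ has nonnegative cross-curvature.
\item[(C2)] Closed flat manifolds have nonnegative cross-curvature. So do compact normal homogeneous spaces, that is, the quotients $G/H$ of a compact Lie group with a bi-invariant metric.
\end{itemize}

\section{Fréchet functionals with a negative part}\label{sec:signed}

\subsection{Uniqueness of the minimizer}

Subtracting a reference measure from $\mu$ will lead us to functionals of the form
\begin{equation}\label{eq:Phi}
\Phi=F_\sigma-tF_\rho,\qquad 0\leq t<1,
\end{equation}
where $\sigma$ and $\rho$ are probability measures and $\sigma$ is carried by a ball $B(o,\varphi)$. In normal coordinates at $o$,
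\begin{equation}\label{eq:G}
\Phi\circ\exp_o=G-h_\sigma,\qquad\text{where}\quad G(v)=\frac{1-t}2|v|^2+t\,h_\rho(v).
\end{equation}
We call a function $b$-convex if it remains convex after subtracting $\frac b2|v|^2$.

\begin{proposition}\label{prop:signed}
Suppose that $M$ has nonnegative cross-curvature, and let $\alpha\in(0,1]$. There is $\varphi>0$, depending only on $M$ and $\alpha$, such that every functional \eqref{eq:Phi} with $t\leq1-\alpha$ has a unique minimizer $p^*$, and
\[
\Phi(x)-\Phi(p^*)\geq\frac{1-t}4\,d^2(x,p^*)\qquad\text{for all }x\in M.
\]
\end{proposition}

\begin{proof}
Put $b=1-t\geq\alpha$. The function $G$ is $b$-convex on $I_o$, so that its minimizer $v_0$ satisfies
\begin{equation}\label{eq:Ggrowth}
G(v)-G(v_0)\geq\tfrac b2|v-v_0|^2,\qquad v\in I_o .
\end{equation}

We first show that $v_0$ stays away from the boundary of $I_o$. The point $x_0=\exp_ov_0$ minimizes $c(\cdot,o)-tF_\rho$ on $M$. Take $w\in I_{x_0}$ with $\exp_{x_0}w=o$. By \eqref{eq:first} and dominated convergence, minimality implies
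\[
0\leq-\scal w\xi+t\max_{w'\in I_{x_0}}\scal{w'}\xi\qquad\text{for all }\xi\in T_{x_0}M.
\]
As $I_{x_0}$ is convex, we get $w\in tI_{x_0}\subset(1-\alpha)I_{x_0}$. The pairs $(x,\exp_xw)$ with $w\in(1-\alpha)I_x$ form a compact set, and none of them is a pair of cut points. Hence $(o,v_0)$ lies in a compact subset of $\bigcup_xI_x^\circ$ that depends only on $\alpha$. We can therefore fix $\varepsilon>0$, depending only on $M$ and $\alpha$, such that the closed ball $V\subset T_oM$ of center $v_0$ and radius $\varepsilon$ lies in a second such compact subset.

For $v\in V$ and $y$ near $o$, the function $h_y(v)$ is smooth in $(o,v,y)$, and it vanishes identically when $y=o$. By compactness we can choose $\varphi>0$, depending only on $M$ and $\alpha$, such that
\[
\|D^2h_y\|\leq\frac\alpha2\ \text{ on }V\text{ for all }y\in B(o,\varphi),\qquad\text{and}\qquad 2D\varphi\leq\frac{\alpha\varepsilon^2}{32}.
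\]
Since $h_y(v)=c(\exp_ov,o)-c(\exp_ov,y)$, we also have $|h_\sigma|\leq D\varphi$ on the whole of $I_o$.

Let $v^*$ minimize $H=G-h_\sigma$ on $I_o$. By \eqref{eq:Ggrowth}, $\frac b2|v^*-v_0|^2\leq2D\varphi$, so that $|v^*-v_0|\leq\varepsilon/4$. On $V$ the function $H$ is $\frac b2$-convex, and thus $H(v)-H(v^*)\geq\frac b4|v-v^*|^2$. For $v\in I_o\setminus V$ we have $|v-v^*|\leq\frac54|v-v_0|$, and
\[
H(v)-H(v^*)\geq H(v)-H(v_0)\geq\frac b2|v-v_0|^2-2D\varphi\geq\frac{15b}{32}|v-v_0|^2\geq\frac b4|v-v^*|^2 .
\]
The result follows from \eqref{eq:short}, with $p^*=\exp_ov^*$.
\end{proof}

\subsection{A formula on the sphere}

On the unit sphere $\Sph^n$, the Hessian of $c(\cdot,\exp_xw)$ at $x$ has eigenvalue $1$ along $w$ and $|w|\cot|w|$ on $w^\perp$. The partial fraction expansion of the cotangent gives
\[
q_\xi(w)=2\sum_{k\geq1}\frac{|w\wedge\xi|^2}{s_k(w)},\qquad s_k(w)=k^2\pi^2-|w|^2 .
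\]
Let $\Delta_\xi(w,w_0)=q_\xi(w)-q_\xi(w_0)-Dq_\xi(w_0)(w-w_0)$. We have $Ds_k(w_0)(w-w_0)=s_k(w)-s_k(w_0)+|w-w_0|^2$. Completing the square in each term, we obtain for $|w|,|w_0|<\pi$
\begin{equation}\label{eq:breg}
\Delta_\xi(w,w_0)=2\sum_{k\geq1}\left(\frac1{s_k(w)}\Big|\Big(w-\frac{s_k(w)}{s_k(w_0)}w_0\Big)\wedge\xi\Big|^2+\frac{|w_0\wedge\xi|^2}{s_k(w_0)^2}|w-w_0|^2\right).
\end{equation}

\begin{lemma}\label{lem:hess}
On $\Sph^n$, let $v\in I_o^\circ$, $\eta\in T_o\Sph^n$, $x=\exp_ov$ and $\xi=D\exp_o(v)\eta$. For every $y\neq-x$,
\[
D^2h_y(v)(\eta,\eta)=\Delta_\xi(\log_xy,\log_xo).
\]
\end{lemma}

\begin{proof}
Put $w=\log_xy$ and $w_0=\log_xo$. Let $\zeta$ be the covariant acceleration at $s=0$ of the curve $s\mapsto\exp_o(v+s\eta)$. Differentiating $c(\cdot,o)-c(\cdot,y)$ twice along this curve gives
\[
D^2h_y(v)(\eta,\eta)=q_\xi(w)-q_\xi(w_0)+\scal{w-w_0}\zeta .
\]
By (C2) this function of $w$ is nonnegative. It vanishes at $w_0$, and therefore $\zeta=-\nabla q_\xi(w_0)$.
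\end{proof}

\section{Necessary and sufficient condition for a benchmark}\label{sec:main}

\subsection{Main result}

We allow any reference probability measure $\nu$ with full support, the main case being $\nu=\lambda$.

\begin{definition}
Let $\alpha\in(0,1]$ and $\varphi\geq0$. A probability measure $\mu$ satisfies $P_\nu(\alpha,\varphi)$ if there is $o\in M$ such that
\[
\mu(A)\leq(1-\alpha)\,\nu(A)\qquad\text{for every Borel set }A\subset M\setminus B(o,\varphi).
\]
The radius $\varphi$ is \emph{admissible} for $\alpha$ if every such $\mu$ has a well defined Fréchet mean. The measure $\nu$ is a \emph{benchmark} if every $\alpha\in(0,1]$ has a positive admissible radius.
\end{definition}

For densities on the circle, $P_\lambda(\alpha,\varphi)$ is the criterion $P(\alpha,\varphi)$ of \cite{Cha}.

\begin{theorem}\label{th:main}
Let $M$ be a closed Riemannian manifold and $\nu$ a probability measure with full support. The following statements are equivalent.
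\begin{enumerate}
\item The measure $\nu$ is a benchmark.
\item The radius $0$ is admissible for every $\alpha\in(0,1]$.
\item The functional $F_\nu$ is constant and $M$ has nonnegative cross-curvature.
\end{enumerate}
In this case, for each $\alpha\in(0,1]$ there is $\varphi>0$ such that the mean $p^*$ of every $\mu$ satisfying $P_\nu(\alpha,\varphi)$ verifies
\begin{equation}\label{eq:growth}
F_\mu(x)-F_\mu(p^*)\geq\frac\alpha4\,d^2(x,p^*)\qquad\text{for all }x\in M.
\end{equation}
\end{theorem}

The value $\alpha=0$ cannot be included, since all points are means of a benchmark. On a homogeneous space $F_\lambda$ is constant, so (C2) and \eqref{eq:short} give the following.

\begin{corollary}
The uniform measure is a benchmark on every compact normal homogeneous space, and in particular on every compact symmetric space. A closed manifold with a plane of negative sectional curvature has no benchmark.
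\end{corollary}

\begin{remark}
For $\nu=\lambda$, neither condition in statement 3 implies the other. A Berger sphere with long fibers is homogeneous and has planes of negative curvature. Conversely, consider the flat Klein bottle obtained from $\R^2$ by the maps $(a,b)\mapsto(a,b+1)$ and $(a,b)\mapsto(a+1,-b)$. It has nonnegative cross-curvature. The set $I_x$ is the unit square when $b=0$, and the hexagon $\{|v_2|\leq\frac12,\ |v_1|+\frac12|v_2|\leq\frac58\}$ when $b=\frac14$. The corresponding values of $2F_\lambda$ are $\frac16$ and $\frac{31}{192}$.
\end{remark}

\begin{remark}
The loss $c$ is Lipschitz. Hence \eqref{eq:growth} and the rate theorem for M-estimators \cite[Theorem 5.52 and proof of Corollary 5.53]{vdV} show that the empirical means of $N$ independent observations from $\mu$ converge to $p^*$ at the rate $N^{-1/2}$ in probability.
\end{remark}

\subsection{Proof of Theorem \ref{th:main}}

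It is clear that 1 implies 2.

\medskip
\noindent\emph{3 implies 1 and \eqref{eq:growth}.} Let $\mu$ satisfy $P_\nu(\alpha,\varphi)$ with center $o$. The signed measure $\mu-(1-\alpha)\nu$ has mass $\alpha$. Its Jordan decomposition can be written
\begin{equation}\label{eq:jordan}
\mu-(1-\alpha)\nu=m\sigma-(m-\alpha)\rho,\qquad\alpha\leq m\leq1,
\end{equation}
where $\sigma$ and $\rho$ are probability measures, $\sigma$ is carried by $B(o,\varphi)$, and $(m-\alpha)\rho\leq\nu$. As $F_\nu$ is constant,
\[
F_\mu=\text{constant}+m\,(F_\sigma-tF_\rho),\qquad t=1-\frac\alpha m\leq1-\alpha .
\]
Proposition \ref{prop:signed} gives both claims, because $m(1-t)=\alpha$.

\medskip
The remaining implication rests on a topological fact.

\begin{lemma}\label{lem:degree}
Let $f:[0,1)\times M\to\R$ be continuous with $f(0,\cdot)=0$. Suppose that $c(\cdot,o)+f(t,\cdot)$ has a unique minimizer $m_t(o)$ for all $t$ and $o$. Then each map $m_t:M\to M$ is onto.
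\end{lemma}

\begin{proof}
By compactness and uniqueness, $m_t(o)$ is continuous in $(t,o)$. Since $m_0$ is the identity, $m_t$ has degree one modulo two. A map that omits a point has degree zero.
\end{proof}

\noindent\emph{2 implies 3.} We begin with the measures $(1-t)\delta_o+t\nu$, which satisfy $P_\nu(1-t,0)$. By Lemma \ref{lem:degree}, for each $x\in M$ and $t<1$ there is $o$ such that $x$ minimizes $(1-t)c(\cdot,o)+tF_\nu$. Thus
\[
tF_\nu(x)\leq t\min F_\nu+(1-t)D^2/2 .
\]
Letting $t\to1$ shows that $F_\nu$ is constant.

Next, let $\rho$ be a probability measure with a bounded density with respect to $\nu$. Choose $\varepsilon\in(0,1)$ such that $\varepsilon\rho\leq(1-\varepsilon)\nu$. For $0\leq t<1$,
\[
\mu=\varepsilon\delta_o+(1-\varepsilon+\varepsilon t)\nu-\varepsilon t\rho
\]
is a probability measure satisfying $P_\nu(\varepsilon(1-t),0)$. Up to a constant, its Fréchet functional is $\varepsilon(c(\cdot,o)-tF_\rho)$. By Lemma \ref{lem:degree} again, each $x\in M$ minimizes $c(\cdot,o_t)-tF_\rho$ for some $o_t$. Let $o$ be a limit point of $o_t$ as $t\to1$. Then
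\begin{equation}\label{eq:support}
c(y,o)-c(x,o)\geq F_\rho(y)-F_\rho(x)\qquad\text{for all }y\in M.
\end{equation}
As $\nu$ has full support, the measures $\rho$ considered so far are weakly dense among all probability measures. By compactness of $M$, for \emph{every} probability measure $\rho$ and every $x$ there is a point $o$ satisfying \eqref{eq:support}.

Now take $v_0,v_1\in I_x^\circ$ and $s\in[0,1]$, and put
\[
v_s=(1-s)v_0+sv_1,\qquad\rho=(1-s)\delta_{\exp_xv_0}+s\,\delta_{\exp_xv_1}.
\]
Let $o$ satisfy \eqref{eq:support}, and write $o=\exp_xw$ with $w\in I_x$. The function $F_\rho$ is smooth near $x$, with gradient $-v_s$. Differentiating \eqref{eq:support} at $y=x$ by means of \eqref{eq:first} gives $-\scal w\xi\geq-\scal{v_s}\xi$ for all $\xi$. Hence $v_s=w\in I_x$ and $o=\exp_xv_s$. With $x$ as base point, \eqref{eq:support} now reads
\[
h_y(v_s)\leq(1-s)h_y(v_0)+s\,h_y(v_1).
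\]
Both conclusions extend to $v_0,v_1\in I_x$ by continuity. This is Definition \ref{def:nncc}. \hfill$\Box$

\subsection{The criterion $P(\alpha,\varphi)$ on spheres}

The radius in Theorem \ref{th:main} comes from a compactness argument. On spheres it can be estimated.

\begin{theorem}\label{th:sphere}
Let $M=\Sph^n$ be the unit sphere, $\nu=\lambda$ and $\alpha\in(0,1]$.
\begin{enumerate}
\item For all $n\geq1$, the radius $\alpha^2/10$ is admissible.
\item For all $n\geq3$, the radius $c_0\,\alpha^{4/(n-2)}$ is admissible, where $c_0=(8\pi)^{-4}/10$.
\item Every admissible radius $\varphi$ satisfies
\begin{equation}\label{eq:nec}
(1-\alpha)\int_0^\varphi\lambda(B(o,r))\,dr<\alpha\Big(\frac\pi2-\varphi\Big),
\end{equation}
and hence $\varphi\leq2\pi\alpha^{1/(n+1)}$.
\end{enumerate}
\end{theorem}

By the first two statements, a single positive radius works in all dimensions for $\alpha=2^{-n}$. For $n=1$, inequality \eqref{eq:nec} reads $\varphi<\pi\sqrt\alpha/(1+\sqrt\alpha)$, and we recover the radius $\varphi_\alpha$ of \cite{Cha}.

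\begin{lemma}\label{lem:sphere}
On $\Sph^n$, let $\Phi$ and $G$ be as in \eqref{eq:Phi} and \eqref{eq:G}, and let $a\in(0,1]$. Suppose that $tF_\rho$ is $\pi(1-a)$-Lipschitz and that $G$ is $b$-convex on $V=\{|v|\leq\pi(1-a/2)\}$. If $\varphi\leq a^2/10$ and $33\varphi^2<a^3b$, then $\Phi$ has a unique minimizer.
\end{lemma}

\begin{proof}
Suppose that $r=d(o,x)\geq\pi(1-a/2)$. Move $x$ towards $o$ by a distance $s=\pi a/2$, and call $x'$ the new point. Then
\[
F_\sigma(x)-F_\sigma(x')\geq\tfrac12\big((r-\varphi)^2-(r-s+\varphi)^2\big)\geq\pi\big(1-\tfrac{3a}4\big)s-2\pi\varphi .
\]
Therefore $\Phi(x)-\Phi(x')\geq\pi^2a^2/8-2\pi\varphi>0$, and all minimizers lie in $\exp_oV$.

It remains to prove that $D^2h_y\leq33\varphi^2/a^3$ on $V$ for $y\in B(o,\varphi)$, since $G-h_\sigma$ is then strictly convex on $V$. We use Lemma \ref{lem:hess} with $|\eta|=1$, and put $w=\log_xy$, $w_0=\log_xo$, $r=|w_0|$ and $\delta=|w-w_0|$. We have $|\xi|\leq1$, $|w_0\wedge\xi|\leq\sin r\leq\pi-r$ and $s_k(w_0)\geq k^2\pi(\pi-r)$. Hence
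\[
\frac{|w_0\wedge\xi|}{s_k(w_0)}\leq\frac1{\pi k^2},\qquad|s_k(w)-s_k(w_0)|\leq2\pi\delta .
\]
The two terms in the sum \eqref{eq:breg} are thus bounded by $9\delta^2/s_k(w)$ and $\delta^2/s_k(w)$.

Let $\beta=0.468\,a$. The geodesic from $o$ to $y$ stays within distance $r+\varphi\leq\pi(1-\beta)$ of $x$. In that region the differential of $\log_x$ has norm at most $1/\beta$, because $\sin u\geq u(1-u/\pi)$ on $[0,\pi]$. So $\delta\leq\varphi/\beta$, and also $s_k(w)\geq k^2\pi^2\beta$. Finally
\[
D^2h_y(v)(\eta,\eta)\leq\sum_{k\geq1}\frac{20\,\delta^2}{k^2\pi^2\beta}\leq\frac{10\,\varphi^2}{3\beta^3}\leq\frac{33\,\varphi^2}{a^3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sphere}]
We use the decomposition \eqref{eq:jordan}. The function $F_\rho$ is $\pi$-Lipschitz and $G$ is $(1-t)$-convex. Statement 1 is therefore Lemma \ref{lem:sphere} with $a=b=\alpha$.

We turn to statement 2. If $m\leq2\alpha$, then $t\leq\frac12$ and the lemma applies with $a=b=\frac12$. Otherwise $t\geq\frac12$ and $\rho\leq\lambda/\alpha$. Put $k=n-2$, $\tau=\alpha^{1/k}$ and $a=\tau/(8\pi)$, so that the radius under study is $\varphi=a^4/10$.

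Let $S$ be a great $2$-sphere. Under $\lambda$, the variable $\sin^2d(y,S)$ has the beta law with parameters $(\frac k2,\frac32)$. Comparing Euler's integrals $\mathrm B(\frac k2,\frac32)\geq\mathrm B(\frac k2,2)$, we get
\[
\lambda\{\sin d(\cdot,S)\leq\delta\}\leq(1+\tfrac k2)\delta^k\leq(2\delta)^k .
\]
Consequently
\begin{equation}\label{eq:spread}
\rho\{\sin d(\cdot,S)\geq\tau/4\}\geq\tfrac12\qquad\text{for every great $2$-sphere }S.
\end{equation}
Choosing $S$ through $-x$ gives $\int d(x,y)\,d\rho(y)\leq\pi-\tau/8$. So $F_\rho$ is $\pi(1-a)$-Lipschitz.

Now let $v\in V$ and $|\eta|=1$ in Lemma \ref{lem:hess}, so that $|\xi|\geq a/2$. Take $S=\exp_x\Pi$, where $\Pi$ is a plane containing $\xi$ and $\log_xo$. The component of $\log_xy$ orthogonal to $\Pi$ has norm at least $\sin d(y,S)$. If $\sin d(y,S)\geq\tau/4$, the first term of \eqref{eq:breg} gives
\[
D^2h_y(v)(\eta,\eta)\geq\frac2{\pi^2}\Big(\frac\tau4\Big)^2\Big(\frac a2\Big)^2=2a^4 .
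\]
Along a line, the second derivative of the convex function $h_y$ is a measure that dominates its pointwise second derivative. By \eqref{eq:spread} and Fubini's theorem, $h_\rho$ is $a^4$-convex on $V$. Lemma \ref{lem:sphere} now applies with $b=a^4/2$.

For statement 3 we may assume $\varphi\leq\pi$. Let $\mu_s$, $0\leq s\leq1$, be equal to $(1-\alpha)\lambda$ outside $B=B(o,\varphi)$. Put a fraction $1-s$ of the remaining mass at $o$, and spread the rest uniformly on the sphere of radius $\varphi$ about $o$. This measure is invariant under the isometries fixing $o$. If $\varphi$ is admissible, its mean is therefore $o$ or $-o$, and by continuity it does not depend on $s$. We have
\[
\frac1\pi\big(F_{\mu_s}(o)-F_{\mu_s}(-o)\big)=\int\Big(d(o,y)-\frac\pi2\Big)d\mu_s(y)
=(1-\alpha)\int_B\big(s\varphi-d(o,y)\big)d\lambda(y)+\alpha\Big(s\varphi-\frac\pi2\Big).
\]
This is negative at $s=0$, hence also at $s=1$, which is \eqref{eq:nec}. By the Bishop--Gromov inequality, $\lambda(B(o,r))\geq(r/\pi)^n$. For $\alpha\leq\frac12$ we deduce $(\varphi/\pi)^{n+1}\leq(n+1)\alpha$, and the last bound follows. For $\alpha>\frac12$ it is trivial.
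\end{proof}

\section{Benchmarks without symmetry}\label{sec:asym}

\subsection{Existence}

In this section $M=\RP^n$ with $n\geq2$, and $g_0$ is its metric of constant curvature $1$. The case $n=3$ is the rotation group $SO(3)$.

\begin{theorem}\label{th:conformal}
For every smooth metric $g$ in some $C^\infty$ neighborhood of $g_0$, there is a smooth function $u$ such that the uniform measure of $(\RP^n,e^{2u}g)$ is a benchmark. The function $u$ can be chosen to depend smoothly on $g$ and to vanish for $g=g_0$.
\end{theorem}

In dimension $n\geq3$, a generic smooth metric has no nonzero conformal Killing field \cite{BCS}. A Killing field of $e^{2u}g$ is a conformal Killing field of $g$, so we obtain the following.

\begin{corollary}
For every $n\geq3$ there are smooth metrics on $\RP^n$, with finite isometry group, whose uniform measure is a benchmark. In particular, every point is a Fréchet mean of the uniform measure.
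\end{corollary}

We first describe the cut locus for $g$ close to $g_0$. Let $U$ be the unit tangent bundle of $g_0$. We identify $(T_xM,g_0)$ with $(T_xM,g)$ by the symmetric positive isometry between them. For $\theta\in U_x$, put $E_g(\theta,t)=\exp^g_x(t\theta)$, and write the volume of $g$ in these polar coordinates as $J_g(\theta,t)\,dt\,d\theta$.

The lift of $g$ to $\Sph^n$ has injectivity radius larger than $3$. Denote its distance by $\tilde d$. The geodesic $E_g(\theta,\cdot)$ minimizes in $M$ as long as its lift satisfies $t-\tilde d(-x,E_g(\theta,t))\leq0$. This function of $t$ is nondecreasing, and near $\pi/2$ it is smooth with derivative close to $2$. So the cut time $R_g(\theta)$ is a smooth function on $U$, close to $\pi/2$. The pairs of cut points form the smooth hypersurface
\[
\Sigma_g=\{(x,y):\ \tilde d(x,y)=\tilde d(-x,y)\}\subset M\times M,
\]
which is transverse to each $\{x\}\times M$.

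By Theorem \ref{th:main}, we have to keep the cross-curvature nonnegative and to make $F_\lambda$ constant. The first task is done by the next lemma. Related stability results are proved in \cite{LV} for the Ma--Trudinger--Wang condition and in \cite{DG} for surfaces.

\begin{lemma}\label{lem:open}
Every metric $g$ close enough to $g_0$ in $C^\infty$ has nonnegative cross-curvature.
\end{lemma}

\begin{proof}
The sets $I_x$ are convex because $R_g$ is $C^2$-close to a constant. By (C1), it remains to show that $q_\xi$ is convex for each unit vector $\xi$. Computed on the double cover, $q_\xi$ is smooth on $\{|w|\leq2\}$ and is $C^4$-close to its round analogue $q^0_\xi$, uniformly in $\xi$. We denote by $w'$ and $\eta'$ the components of $w$ and $\eta$ orthogonal to $\xi$.

Expanding the term $k=1$ of \eqref{eq:breg} to second order gives, with $s_1=s_1(w)$ and an absolute constant $c_1>0$,
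\[
D^2q_\xi^0(w)(\eta,\eta)\geq\frac4{s_1}\Big|\eta'+\frac{2\scal w\eta}{s_1}w'\Big|^2+\frac4{s_1^2}|w'|^2|\eta|^2\geq c_1\big(|\eta'|^2+|w'|^2|\eta|^2\big).
\]
For any metric, $w$ lies in the kernel of the quadratic form $\xi\mapsto q_\xi(w)$. If $w=a\xi+w'$ with $a\neq0$, it follows that $q_\xi(w)=q_{w'}(w)/a^2$. Hence $q_\xi$ vanishes with its first derivatives on the line $\{w'=0\}$. By Taylor's formula,
\[
q_\xi(w)-q^0_\xi(w)=\sum_{i,j}e_{ij}(w)\,w'_iw'_j ,
\]
where $e_{ij}\to0$ in $C^2$ as $g\to g_0$. The second derivative of this difference is $o(1)(|\eta'|^2+|w'|^2|\eta|^2)$, and the lemma follows.
\end{proof}

\subsection{The linearized equation}

We now solve the equation $\FF(e^{2u}g)=\FF(g_0)$, where
\[
\FF(g)(x)=\int_Mc_g(x,y)\,d\vol_g(y)=\frac12\int_{U_x}\int_0^{R_g(\theta)}t^2J_g(\theta,t)\,dt\,d\theta .
\]
Its right hand side is a constant.

We write $\|\cdot\|_s$ for the $C^s$ norm, which is a Hölder norm when $s$ is not an integer. We use Hamilton's terminology \cite{Ham}. A continuous map is \emph{tame} if, locally and for some fixed $r$, it satisfies bounds $\|P(f)\|_k\leq C_k(1+\|f\|_{k+r})$. It is \emph{smooth tame} if it is smooth and all its derivatives are tame. Smooth tame maps are stable under composition. They include pointwise smooth operations, differentiation, integration over a compact fiber, composition and inversion of diffeomorphisms, and flows of vector fields, see \cite[Part II]{Ham}. The functions $E_g$, $J_g$, $R_g$ and $\FF(g)$ are obtained from $g$ by these operations, and so are all the amplitudes below. They are therefore smooth tame in $g$.

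Let $L_gu$ be the derivative of $\FF(e^{2su}g)$ at $s=0$. If $y=E_g(\theta,t)$ with $t<R_g(\theta)$, the derivative of the distance from $x$ to $y$ is $\int_0^tu(E_g(\theta,t'))\,dt'$. The derivative of the volume is $nu\,d\vol_g$. By dominated convergence and Fubini's theorem,
\begin{equation}\label{eq:L}
L_gu(x)=\int_{U_x}\int_0^{R_g}\Big(A_g+\frac n2t^2J_g\Big)\,u(E_g)\,dt\,d\theta,\qquad A_g(\theta,t)=\int_t^{R_g(\theta)}t'J_g(\theta,t')\,dt' .
\end{equation}

\begin{lemma}\label{lem:inj}
The operator $L_{g_0}$ is injective on continuous functions.
\end{lemma}

\begin{proof}
Functions on $\RP^n$ are even functions on $\Sph^n$, and $L_{g_0}$ is a convolution with an integrable zonal kernel. Let $\ell$ be even and $\Lambda=\ell(\ell+n-1)$. Let $Y$ be the polynomial of degree $\ell$ such that
\[
(1-z^2)Y''-nzY'+\Lambda Y=0,\qquad Y(1)=1,
\]
and put $P(t)=Y(\cos t)$. The average of a spherical harmonic of degree $\ell$ over a sphere of radius $t$ is $P(t)$ times its value at the center. Up to a positive factor, the eigenvalue of $L_{g_0}$ on these harmonics is thus
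\[
m_\ell=\int_0^{\pi/2}\Big(t\int_0^tP+\frac n2t^2P(t)\Big)\sin^{n-1}t\,dt .
\]
We show that $m_\ell>0$. This is clear for $\ell=0$, so let $\ell\geq2$. We have $(\sin^{n-1}t\,P')'=-\Lambda\sin^{n-1}t\,P$ and $P'(\pi/2)=0$. Integrating the second term by parts gives
\[
m_\ell=\int_0^{\pi/2}t\,W(t)\sin^{n-1}t\,dt,\qquad W(t)=\int_0^tP+\frac n\Lambda P'(t).
\]
Here $W(0)=0$, and the equation for $Y$ gives $W'(t)=\frac{n-1}\Lambda\sin^2t\;Y''(\cos t)$.

Put $\gamma=(n+3)/2>2$. The polynomial $Y''$ is a positive multiple of the Gegenbauer polynomial $C^{(\gamma)}_{\ell-2}$. Hence $Z(t)=\sin^\gamma t\;Y''(\cos t)$ vanishes at $0$, is positive just after $0$, and solves \cite[\S4.7]{Sze}
\[
Z''+\omega Z=0,\qquad\omega(t)=(\ell-2+\gamma)^2-\frac{\gamma(\gamma-1)}{\sin^2t}.
\]
As $\omega$ increases on $(0,\pi/2]$, we can use Sturm's classical comparison of consecutive arches. Let $t_0$ be a zero where $Z$ becomes negative, and put $Z_+(s)=-Z(t_0+s)$ and $Z_-(s)=Z(t_0-s)$. While both are positive and $t_0+s\leq\pi/2$,
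\[
(Z_+'Z_--Z_+Z_-')'=-\big(\omega(t_0+s)-\omega(t_0-s)\big)Z_+Z_-\leq0 .
\]
So $Z_+/Z_-$ decreases from its initial value $1$. Each negative arch of $Z$ in $(0,\pi/2]$ is thus dominated in absolute value by the mirror image of the preceding positive arch. Now $W'$ is the product of $Z$ and the positive decreasing function $\frac{n-1}\Lambda\sin^{2-\gamma}t$. It follows that $W\geq0$ on $[0,\pi/2]$, with $W>0$ for small $t>0$. Hence $m_\ell>0$.
\end{proof}

\begin{proposition}\label{prop:tame}
There are an integer $r$ and a $C^r$ neighborhood of $g_0$ such that, for every smooth $g$ in this neighborhood, $L_g$ is a bijection of $C^\infty(M)$ and
\begin{equation}\label{eq:tame}
\|L_g^{-1}f\|_{k+1/2}\leq C_k\big(\|f\|_{k+3/2}+\|g\|_{k+r}\|f\|_{3/2}\big),\qquad k=0,1,2,\dots
\end{equation}
\end{proposition}

\begin{proof}
The integer $r$ is taken larger than the fixed losses of derivatives that occur below. Since $\|g\|_r$ is bounded, interpolation gives
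\begin{equation}\label{eq:interp}
\|g\|_{r+k-j}\|u\|_j\leq C_kN_k\quad\text{for }0\leq j\leq k,\qquad\text{where }N_k=\|u\|_k+\|g\|_{k+r}\|u\|_0 .
\end{equation}
Let $\chi(t)$ be smooth, equal to $1$ near $0$ and to $0$ for $t\geq\frac12$. Inserting $\chi$ and $1-\chi$ in \eqref{eq:L}, we write $L_g=\Psi_g+K_g$.

\medskip
\noindent\emph{The part $K_g$ gains two derivatives.} With respect to $\vol_g$, its kernel is
\[
(1-\chi(t))\Big(\frac{A_g}{J_g}+\frac n2t^2\Big),\qquad t=d_g(x,y).
\]
This is smooth up to the boundary on each side of $\Sigma_g$. It is also continuous across $\Sigma_g$, because $A_g$ vanishes there and $d_g$ is continuous. A first derivative of $K_gu$ is therefore obtained by differentiating the kernel. A second derivative produces an integral of $u$ over $M$ and an integral of $u$ over the cut locus of $x$. It has the form
\[
\int_{U_x}\int_0^1b_g(\theta,s)\,u\big(E_g(\theta,sR_g)\big)\,ds\,d\theta+\int_{U_x}b'_g(\theta)\,u\big(E_g(\theta,R_g)\big)\,d\theta,
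\]
where the amplitudes $b_g$ and $b'_g$ are smooth, and tame in $g$. Differentiating $k$ more times and using \eqref{eq:interp}, we obtain
\begin{equation}\label{eq:K}
\|K_gu\|_{k+2}\leq C_kN_k .
\end{equation}

\noindent\emph{The part $\Psi_g$ is elliptic of order $-1$.} The change from the normal coordinates of $g$ to those of $g_0$ fixes the origin, so it is smooth in polar coordinates up to $t=0$. Hence $\Psi_g=\Psi[p_g]$, where
\[
\Psi[p]u(x)=\int_{U_x}\int_0^1p(\theta,t)\,u\big(E_{g_0}(\theta,t)\big)\,dt\,d\theta .
\]
The amplitude $p_g$ is smooth on $U\times[0,1]$, vanishes near $t=1$, and is tame in $g$.

The kernel of $\Psi[p]$ is $p(\theta,t)/\sin^{n-1}t$. So $\Psi[p]$ is a pseudodifferential operator of order $-1$. By the Hölder theory of these operators \cite[Chapter 13]{Tay}, there is an integer $r_0$ such that
\begin{equation}\label{eq:Psi}
\|\Psi[p]u\|_{3/2}\leq C\|p\|_{r_0}\|u\|_{1/2}.
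\end{equation}
As $p_{g_0}(\theta,0)$ is a positive constant, the principal symbol of $\Psi_{g_0}$ is a positive multiple of $|\xi|^{-1}$. For $g$ near $g_0$, the operator $\Psi_g$ is then elliptic of index zero. The elliptic estimate for $\Psi_{g_0}$, together with \eqref{eq:Psi} for $p=p_g-p_{g_0}$, gives uniformly in $g$
\begin{equation}\label{eq:ell}
\|u\|_{1/2}\leq C\big(\|\Psi_gu\|_{3/2}+\|u\|_0\big).
\end{equation}

\noindent\emph{Higher derivatives.} The Killing fields $X$ of $g_0$ span every tangent space. They lift to $U$, and
\[
X(\Psi[p]u)=\Psi[p](Xu)+\Psi[Xp]u .
\]
We apply \eqref{eq:ell} to the derivatives of $u$ of order at most $k$ along a basis of Killing fields. By \eqref{eq:Psi}, each commutator term is bounded by $C_k\|p_g\|_{r_0+k-j}\|u\|_{j+1/2}$ with $j<k$. By \eqref{eq:interp}, this is at most $C_kN_k$. With \eqref{eq:K} we get $\|u\|_{k+1/2}\leq C_k(\|L_gu\|_{k+3/2}+N_k)$. The term $\|u\|_k$ in $N_k$ is absorbed by interpolation between $\|u\|_{k+1/2}$ and $\|u\|_0$, so that
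\begin{equation}\label{eq:apriori}
\|u\|_{k+1/2}\leq C_k\big(\|L_gu\|_{k+3/2}+\|g\|_{k+r}\|u\|_0\big),\qquad u\in C^{k+1/2}.
\end{equation}

\noindent\emph{Invertibility.} We claim that $\|u\|_0\leq C\|L_gu\|_{3/2}$ for all $u\in C^{1/2}$ and all $g$ near $g_0$. If not, there are $g_j\to g_0$ in $C^r$ and functions $u_j$ with $\|u_j\|_0=1$ and $\|L_{g_j}u_j\|_{3/2}\to0$. By \eqref{eq:apriori} with $k=0$, a subsequence of $(u_j)$ converges uniformly to some $u\neq0$. Formula \eqref{eq:L} gives $L_{g_0}u=0$, which contradicts Lemma \ref{lem:inj}.

By \eqref{eq:K}, the operator $K_g:C^{k+1/2}\to C^{k+3/2}$ is compact. So $L_g$ is Fredholm of index zero between these spaces. Being injective, it is bijective for every $k$, and hence on $C^\infty(M)$. The claim and \eqref{eq:apriori} give \eqref{eq:tame}.
\end{proof}

\subsection{Proof of Theorem \ref{th:conformal}}

We use the Nash--Moser theorem in the following form \cite[Theorems II.3.1.1 and III.1.1.1]{Ham}. Let $P$ be a smooth tame map between open subsets of spaces of smooth sections over a closed manifold. Suppose that its derivative is invertible at every point, and that the family of inverses is continuous and tame. Then $P$ is locally invertible, with a smooth tame inverse.

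Take $P(g,u)=(g,\FF(e^{2u}g))$ near $(g_0,0)$. Its derivative is triangular, and the diagonal entries are the identity and $L_{e^{2u}g}$. By Proposition \ref{prop:tame} it is invertible, and the inverses satisfy tame bounds. Their continuity follows from \eqref{eq:tame} and the identity
\[
L_{g'}^{-1}f'-L_g^{-1}f=L_{g'}^{-1}\big(f'-L_{g'}L_g^{-1}f\big).
\]
So for $g$ near $g_0$ there is a function $u$, depending smoothly on $g$ and vanishing at $g_0$, such that $\FF(e^{2u}g)=\FF(g_0)$.

For the metric $e^{2u}g$, the functional $F_\lambda$ is then constant. After shrinking the neighborhood, this metric has nonnegative cross-curvature by Lemma \ref{lem:open}. Theorem \ref{th:main} completes the proof. \hfill$\Box$

\section{Conclusion}

The uniform measure is a benchmark exactly when a curvature inequality and one scalar equation hold. The inequality is stable near the round projective space, and there the equation can be solved in each conformal class. We do not know whether it can be solved near the round sphere, where the cut points are conjugate and the argument of Section \ref{sec:asym} does not apply.

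The quantitative side is less complete. On a general manifold our admissible radius is not explicit. On $\Sph^n$ the exponents in Theorem \ref{th:sphere} have the same order $1/n$ but do not match, and the constant $c_0$ is too small for practical use. Determining the best radius remains open.

\end{document}
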